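\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}

\title{Adding to the Prior, Not Removing It:\\ The Noise Floor of Partially Stochastic Tanh Networks\\ with Fixed Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

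\begin{abstract}
Linhard and Filippone learn which parameters of a network are stochastic by fitting their prior scales, and they certify the resulting mask as a universal approximator of conditional distributions. The certificate allows the scales to be chosen again. We study tanh networks with independent Gaussian parameters in which the scales stay fixed and only the means are free. At every width and depth, the output covariance at each input is at least that of the zero-mean prior. Conversely, a wide network can approximately add any continuous conditional distribution to its prior. The converse assumes at least two hidden layers, bounded output scales, and one first-layer unit with bounded scales and a bias scale bounded from below. All other scales are arbitrary. Under these assumptions, the worst-case Wasserstein-2 error in the wide limit equals the largest standard deviation of the prior output. If that output also becomes Gaussian, the reachable conditionals are exactly the convolutions with it. A given network with at least two hidden layers and a stochastic first-layer bias becomes universal under deterministic widening if and only if no path of stochastic parameters leads from an input or bias to an output. Minimal repair is therefore a minimum cut problem.
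\end{abstract}

\section{Introduction}
Partially stochastic networks put noise on some parameters and optimize the others. Their theoretical support is a universality theorem: a few stochastic biases early in the network suffice to approximate any continuous conditional distribution \citep{sharma}.

\citet{lf} turn this into a method. They fit the prior standard deviations, or \emph{scales}, to a Gaussian process under a sparsity penalty, and treat a parameter as deterministic when its scale vanishes. A certificate that inspects the first layer then guarantees universality. This guarantee lets the nonzero variances be chosen after the target is known, and its proof sends those beyond the first layer towards zero. The method itself fixes the scales first, and the accompanying experiments on a bimodal target refit only the means. In those experiments the certificate does not reliably tell good masks from bad ones, as its authors point out.

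We ask how much of the guarantee survives when the scales are fixed. The answer is given by the \emph{centered prior}, the network with the same scales and all means zero. Its noise cannot be removed by any choice of means, and in wide networks this is essentially the only obstruction. The centered prior is also the object that \citet{lf} match to a Gaussian process, since their learned prior means stay at zero. A successful match thus rules out universality at the fitted scales.

Our contributions, all for tanh networks with independent Gaussian parameters, are: \textbf{(1)} a lower bound at every width and depth, which shows that the output always contains the centered prior as a summand (Theorem~\ref{thm:floor}); \textbf{(2)} a matching construction for wide networks with at least two hidden layers, which restricts only the scales of the output layer and of one first-layer unit (Theorem~\ref{thm:reach}); \textbf{(3)} under the same assumptions, the exact worst-case error, the reachable means and covariances and, for asymptotically Gaussian priors, the reachable conditional distributions (Corollaries~\ref{cor:worst} and~\ref{cor:laws}); \textbf{(4)} a linear-time certificate for fixed scales that is necessary and sufficient in this setting, a minimal repair by minimum cuts, and the threshold density for random masks (Section~\ref{sec:cert}).

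\section{Background}
\paragraph{Notation} Inputs lie in $\X=[-1,1]^{d_0}$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_2=(\E\|Y\|^2)^{1/2}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Square roots of vectors and the product $\odot$ act coordinatewise. The Wasserstein distances are $W_1$ and $W_2$, and $d_{\mathrm{BL}}$ is the bounded-Lipschitz distance.

\paragraph{Networks with fixed scales} The network has layers $0,\dots,L$ of widths $d_0,\dots,d_L$. Input units have $h_i=x_i$, and biases are weights from a constant unit $h_0=1$. A unit $j$ in layer $l\ge1$ computes $z_j=\sum_i W_{ji}h_i$, where $i$ runs over layer $l-1$ and the constant unit. Hidden units have $h_j=\tanh z_j$, and the output is $f^\mu(x)=(z_o)_o$, where $o$ runs over layer $L$. The weights $W_{ji}\sim\N(\mu_{ji},\sigma_{ji}^2)$ are independent. A parameter is \emph{stochastic} if $\sigma_{ji}>0$. The widths and scales form the \emph{pattern} $\sigma$, which is fixed. All means $\mu$ are free.

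\paragraph{One Gaussian per unit} At a fixed input, the units have the same joint law as in the recursion
\begin{equation}\label{eq:local}
z_j=M_j+\sqrt{V_j}\,Z_j,\qquad M_j=\sum_i\mu_{ji}h_i,\qquad V_j=\sum_i\sigma_{ji}^2h_i^2,
\end{equation}
with independent standard normals $Z_j$ \citep{kingma}. Unless stated otherwise, different networks are driven by the same $Z_j$. A superscript $0$ marks the centered prior $\mu=0$, so $f^0(x)=\sqrt{V^0}\odot Z$ with $V^0=(V_o^0)_o$ and $Z=(Z_o)_o$. By induction over the layers, each $V_j^0$ is pathwise nondecreasing in every scale and every $|x_i|$. We set
\[
K(x)=\operatorname{Cov}f^0(x)=\operatorname{diag}(\E V_o^0),\qquad k(x)=\operatorname{tr}K(x),\qquad k^*=\max_{\X}k=k(1,\dots,1).
\]

\paragraph{Targets} A \emph{target} is a $W_2$-continuous map $x\mapsto Q_x$ from $\X$ to distributions on $\R^{d_L}$ with finite second moment. It is \emph{noiseless} if every $Q_x$ is a point mass. With $P_x^\mu$ the law of $f^\mu(x)$, let
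\[
\err(\sigma,Q)=\inf_\mu\sup_{x\in\X}W_2(P_x^\mu,Q_x).
\]

\paragraph{The first-layer certificate} For $L\ge3$, \citet{lf} prove universality with free variances when at least $d_L$ first-layer biases are stochastic and at least $d_0$ first-layer units have no stochastic incoming parameter.

\section{Related Works}
\paragraph{Universality of stochastic networks} \citet{foong} show that mean-field ReLU networks with two hidden layers approximate any continuous mean and variance functions, and \citet{farquhar} treat predictive distributions. Both constructions let variances tend to zero. \citet{sharma} allow a fixed noise source but process it with deterministic weights. Closest to our question is \citet{lf}, who allow noise in every layer with adjustable variances. None of these results covers a prescribed pattern of scales across all layers.

\paragraph{Computing with fixed noise} The idea that redundancy suppresses noise except in the last gate goes back to \citet{vn}. \citet{manita} prove universality under dropout, and \citet{kosmella} do so under additive Gaussian noise in optical networks. Both approximate deterministic functions by averaging independent copies. In our model each output weight brings noise whose size is independent of its mean, so averaging cannot remove it.

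\paragraph{The prior as an obstruction} \citet{coker} show that for odd activations the optimal mean-field posterior of a wide network reverts to the prior. That effect is caused by the Kullback--Leibler penalty. Our bound involves no objective and holds for arbitrarily large means.

\paragraph{Tools} The lower bound rests on the inequality of \citet{anderson}. The construction uses two classical devices, staircases of saturated units and finite differences of the activation \citep{pinkus,deryck}. It is known that one noise variable can generate several output dimensions \citep{bailey}. Concavity of the tanh variance map is familiar from signal propagation at infinite width \citep{poole}. We use it at finite width and for unequal scales, to find units that can compute while adding little noise to the output.

\section{Methods}
We first bound the noise from below, then attain the bound, and finally turn it into a certificate. The proofs are collected in Appendix~\ref{app}.

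\subsection{The noise floor}
\begin{theorem}[The prior cannot be removed]\label{thm:floor}
For every pattern, all means $\mu$ and every $x\in\R^{d_0}$,
\[
f^\mu(x)\overset{d}{=}Y+\sqrt{V^0}\odot Z,
\]
where $Y$ is a random vector, $V^0$ has its law under the centered prior at $x$, and $Z$ is standard normal and independent of $(Y,V^0)$. Consequently $\operatorname{Cov}f^\mu(x)\succeq K(x)$, and for all $y\in\R^{d_L}$ and $t\ge0$,
\begin{equation}\label{eq:dom}
\Prob\bigl(\|f^\mu(x)-y\|>t\bigr)\ge\Prob\bigl(\|f^0(x)\|>t\bigr).
\end{equation}
\end{theorem}

Large means can make a hidden unit nearly deterministic, but only by driving it to $\pm1$. This maximizes the noise that its outgoing weights inject into the next layer.

\begin{remark}[Moment matching sets the floor]
Let $d_L=1$, and let the target process of the prior fit have mean zero and constant variance $\alpha^2$. The discrepancy $\mathcal L_2$ of \citet{lf} is at least the expected squared Frobenius distance between the second-moment matrices at $N$ locations drawn from a distribution $\mathcal G$. For a zero-mean prior, the diagonal entries give $\mathcal L_2\ge N\,\E_{x\sim\mathcal G}(k(x)-\alpha^2)^2$. Hence every later choice of means satisfies
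\[
\E_{x\sim\mathcal G}\operatorname{Var}f^\mu(x)\ge\alpha^2-\sqrt{\mathcal L_2/N}.
\]
\end{remark}

\subsection{Reaching the floor}
\begin{definition}[Regular patterns]
Let $C\ge1$. A pattern is \emph{$C$-regular} if every output-layer scale is at most $C$, and some first-layer unit, the \emph{source}, has all incoming scales at most $C$ and bias scale at least $1/C$. A \emph{wide sequence} is a sequence of $C$-regular patterns $\sigma_n$ with fixed $C$, $d_0$, $d_L$ and $L\ge3$, in which all hidden widths tend to infinity. It \emph{reaches} $Q$ if $\err(\sigma_n,Q)\to0$, and it is \emph{universal} if it reaches every target.
\end{definition}

The other scales may be zero, tiny or huge, and the width required below does not depend on them. Let $x^\eps$ be the vector with entries $\max\{|x_i|,\eps\}$.

\begin{theorem}[Anything can be added to the prior]\label{thm:reach}
Let $L\ge3$, $C\ge1$, $\eps\in(0,1)$, and let $Q$ be a target. There is $n_0=n_0(Q,\eps,C,L)$ such that every $C$-regular pattern with all hidden widths at least $n_0$ admits means $\mu$ with the following property. For each $x\in\X$ there is $Y\sim Q_x$, which depends only on the normal of the source and on independent auxiliary randomness, such that
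\begin{align}
\E\|f^\mu(x)-Y\|^2&\le(1+\eps)k^*+\eps,\label{eq:up1}\\
\E\|f^\mu(x)-Y-f^0(x)\|^2&\le\eps(1+k^*)+2\bigl(k(x^\eps)-k(x)\bigr).\label{eq:up2}
\end{align}
\end{theorem}

The last term vanishes when $\min_i|x_i|\ge\eps$. The construction gives nonzero means to a bounded number of units per layer. It picks the units that a backward random walk from the output, weighted by variance, visits least. Noisy units among them are saturated and used as thresholds. Quiet ones are run at a small amplitude that still dominates their own noise.

\begin{corollary}[Exact worst-case error]\label{cor:worst}
Consider a wide sequence.
\textup{(i)} If $k_n^*\to\kappa<\infty$, then $\limsup_n\err(\sigma_n,Q)\le\sqrt\kappa$ for every target, and $\err(\sigma_n,Q)\to\sqrt\kappa$ for every noiseless target.
\textup{(ii)} The sequence is universal if and only if $k_n^*\to0$. This remains true if $d_{\mathrm{BL}}$ replaces $W_2$ in the definitions of target and error.
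\end{corollary}

When the floor is positive, we can still say exactly what lies above it.

\begin{corollary}[Reachable moments and distributions]\label{cor:laws}
Consider a wide sequence with $K_n\to K$ uniformly on $\X$.

\textup{(i)} Continuous functions $m$ and $\Sigma$, with $\Sigma$ symmetric, are the uniform limits of the mean and covariance of $f_n^{\mu_n}$ for some means $\mu_n$ if and only if $\Sigma(x)\succeq K(x)$ for all $x$.

\textup{(ii)} Suppose also that the law of $f_n^0(x)$ converges to $\N(0,K(x))$ in $W_2$, uniformly in $x$. Then the sequence reaches a target $Q$ if and only if for every $x$ there is a distribution $\nu_x$ with
\[
Q_x=\nu_x*\N(0,K(x)).
\]
\end{corollary}

Part (i) is the fixed-scale counterpart, for tanh, of the moment universality of \citet{foong}. Part (ii) covers priors whose marginals match those of a Gaussian process in the limit. For such priors, a scalar target with an atom is out of reach wherever $K(x)>0$, however large its variance is.

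\subsection{Certificate and repair}\label{sec:cert}
A \emph{stochastic path} is a directed path of stochastic parameters from an input or the constant unit to an output unit. It may start with a bias in any layer. Put $q_i=1$ for the inputs and the constant unit, and compute in one forward pass
\begin{equation}\label{eq:cert}
\bar V_j=\sum_i\sigma_{ji}^2q_i,\qquad q_j=1\wedge\bar V_j,\qquad \bar k=\sum_o\bar V_o.
\end{equation}

\begin{proposition}[Certificate for fixed scales]\label{prop:cert}
Every pattern satisfies $4^{1-L}\bar k\le k^*\le\bar k$. Moreover, $\bar k=0$ if and only if there is no stochastic path.
\end{proposition}

\begin{corollary}[Path criterion and minimal repair]\label{cor:path}
Take a pattern with $L\ge3$ and at least one stochastic first-layer bias. Widen every hidden layer by units whose incoming and outgoing parameters are deterministic. The resulting sequence is universal if and only if the pattern has no stochastic path.

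A smallest set of parameters to make deterministic, so that no stochastic path remains and some first-layer bias stays stochastic, is found by at most $d_1$ minimum cut computations. It has at most $d_L(d_{L-1}+1)$ elements.
\end{corollary}

\begin{remark}
For fixed scales the first-layer certificate is neither sufficient nor necessary. Let $d_0=d_L=1$. A pattern that consists of one stochastic path from a first-layer bias passes it and is not universal. A wide sequence with unit scales on all hidden-layer parameters and a deterministic output layer fails it and is universal. This does not contradict the proposition of \citet{lf}, in which the variances are free.
\end{remark}

\begin{corollary}[Random masks]\label{cor:random}
Fix $L\ge3$, $d_0$, $d_L$ and $C\ge1$, and let all hidden widths equal $n$. Make each parameter stochastic independently with probability $p=p_n$, where $np\to\infty$, and let all nonzero scales lie in $[1/C,C]$.
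\textup{(i)} If $p\,n^{1-1/L}\to0$, then $\err(\sigma_n,Q)\to0$ in probability for every target.
\textup{(ii)} If $p\,n^{1-1/L}\to\infty$, then with probability tending to one, $\err(\sigma_n,Q)\ge2^{1-L}C^{-L}$ for every noiseless target.
\end{corollary}

For two hidden layers the threshold density is $n^{-2/3}$. The first-layer certificate, in contrast, holds with probability tending to one for every constant $p\in(0,1)$.

\section{Experiments Revisited}
We ran no new experiments, but Theorem~\ref{thm:floor} can be compared with a published number. On their scalar bimodal target, \citet{lf} fit the means of a network with two hidden layers of width $64$ and all scales equal to $1$. They report a mean $W_1$ error of $5.411$, against $0.681$ for the conditional median, and attribute the failure to the lack of deterministic first-layer units.

Apply \eqref{eq:dom} with $y$ the conditional median. The triangle inequality and monotonicity in $|x|$ show that the mean $W_1$ error is at least $\E|f^0(0)|-0.681$ for all means. We evaluate this bound approximately, by replacing the sums in \eqref{eq:local} with their expectations. The second-layer variance is about $1+64\cdot0.394\approx26.2$, and the output variance is about $1+64\cdot0.847\approx55.2$. Hence $\E|f^0(0)|\approx5.9$ and the bound is about $5.2$.

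The floor thus accounts for nearly all of the reported error. Making one first-layer unit deterministic would satisfy the first-layer certificate. It only replaces $64$ by $63$ in the first sum, and the bound stays at about $5.2$.

\section{Conclusion}
With fixed scales, the means of a wide regular tanh network can add any target to the centered prior, and they cannot remove the prior. Universality is then decided by the stochastic paths through the whole network. A repair that cuts all of them also makes the centered prior identically zero. One fixed set of scales therefore cannot provide both a nontrivial centered prior and universality.

\subsection{Limitations and Future Work}
\paragraph{Posteriors.} Our results concern Gaussian parameters with fixed scales and the output law at one input at a time. A sampled posterior can contract below the floor. If the means of the stochastic parameters are also frozen, the lower bounds remain valid, but we do not claim the construction.

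\paragraph{Rates and activations.} We give no rate for $n_0$, and the means in the construction can be very large. The lower bound uses that $|\tanh z|$ increases with $|z|$. Its proof does not apply to ReLU or logistic units, which a negative bias can silence.

\subsection{AI Use Statement}
This paper was written by an AI system. The proofs have not been machine-checked.

\appendix
\section{Theoretical Results and Proofs}\label{app}
\subsection{The noise floor}
We use the following case of the inequality of \citet{anderson}: a centered, possibly degenerate Gaussian vector $\xi$ satisfies $\Prob(\|\xi+y\|\le t)\le\Prob(\|\xi\|\le t)$ for all $y$ and $t$.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
In this proof the two networks do not share their normals. We couple them layer by layer so that $|h_j|\ge|h_j^0|$ for all hidden units.

The inputs agree. Suppose the inequality holds in layer $l-1$, and condition on both networks up to that layer. Then $V_j\ge V_j^0$ for all $j$ in layer $l$. By Anderson's inequality, $|\N(M_j,V_j)|$ stochastically dominates $|\N(0,V_j)|$, and hence $|\N(0,V_j^0)|$. Independently for each $j$, draw $(|z_j|,|z_j^0|)$ from the quantile coupling, and then draw the signs from their conditional laws. Each network has its correct law, and $|h_j|\ge|h_j^0|$.

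At the output we obtain $V_o\ge V_o^0$. In particular,
\begin{equation}\label{eq:EV}
\E V_o\ge\E V_o^0 .
\end{equation}
With fresh independent standard normals $Z_o,Z_o'$, realize the output as $Y_o+\sqrt{V_o^0}\,Z_o$, where $Y_o=M_o+\sqrt{V_o-V_o^0}\,Z_o'$. The two summands are uncorrelated, which gives the covariance bound. Anderson's inequality conditional on $(Y,V^0)$ gives \eqref{eq:dom}.
\end{proof}

The next lemma shows that \eqref{eq:cert} predicts the size of every unit of the centered prior, uniformly over patterns. By induction, a unit with $\bar V_j=0$ vanishes identically in the centered prior, and we omit such units. For the others define
\[
w_{ji}=\frac{\sigma_{ji}^2q_i}{\bar V_j},\qquad \rho_j=\frac{V_j^0}{\bar V_j},\qquad r_j=\frac{(h_j^0)^2}{q_j},\qquad g_j(t)=\frac{\E\tanh^2\bigl((\bar V_jt)^{1/2}Z_j\bigr)}{q_j}.
\]
Then $\sum_iw_{ji}=1$ and $\rho_j=\sum_iw_{ji}r_i$, with $r_0=1$ and $r_i=x_i^2$ for the inputs. For a hidden unit, the conditional mean of $r_j$ given the earlier layers is $g_j(\rho_j)$.

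\begin{lemma}[Normalized prior]\label{lem:norm}
Let $0<\eps\le|x_i|\le1$ for all $i$, and let $j$ lie in layer $l\ge1$.
\textup{(a)} $g_j$ is concave and nondecreasing, with $g_j(0)=0$ and $g_j(1)\le1$.
\textup{(b)} $4^{1-l}\eps^2\le\E\rho_j\le1$.
\textup{(c)} $\Prob(\rho_j<\lambda)\le3^{l}\eps^{-1/2}\lambda^{1/4}$ for $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
The derivative of $v\mapsto\tanh^2\sqrt v$ is $(\tanh u/u)\operatorname{sech}^2u$ at $u=\sqrt v$, which is positive and decreasing. Together with $\tanh^2u\le1\wedge u^2$, this gives (a). Jensen's inequality gives $\E r_j\le g_j(\E\rho_j)$, and the upper bound in (b) follows by induction.

We have $\tanh^2u\ge\frac12(1\wedge u^2)$, and $1\wedge ab\ge(1\wedge a)(1\wedge b)$ for $a,b\ge0$. So every hidden unit satisfies
\[
1\wedge r_j\ge\tfrac12(1\wedge\rho_j)(1\wedge Z_j^2),
\]
where $Z_j$ is independent of $\rho_j$. With $\phi$ the standard normal density,
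\[
\E(1\wedge Z_j^2)=1-2\phi(1)>\tfrac12,\qquad \E(1\wedge Z_j^2)^{-1/4}\le1+2\phi(0)<2.
\]
In the first layer $\rho_j\ge\eps^2$. The function $1\wedge t$ is concave and $(1\wedge t)^{-1/4}$ is convex. Applying both to $\rho_j=\sum_iw_{ji}r_i$, induction gives
\[
\E(1\wedge\rho_j)\ge4^{1-l}\eps^2,\qquad \E(1\wedge\rho_j)^{-1/4}\le3^{l-1}\eps^{-1/2}.
\]
The first bound completes (b). The second gives (c) by Markov's inequality.
\end{proof}

\subsection{Reaching the floor}
We start with three standard approximation facts, proved in the form we need.

\begin{lemma}[Generator]\label{lem:gen}
For every target $Q$ and $\eta>0$ there is a continuous $G:\X\times[0,1]\to\R^{d_L}$ such that, for uniform $U$ and all $x$, the law of $G(x,U)$ is within $\eta$ of $Q_x$ in $W_2$.
\end{lemma}

\begin{proof}
By compactness there are a finite continuous partition of unity $(\chi_i)$ on $\X$ and finitely supported $\nu_i$ with $W_2(Q_x,\nu_i)\le\eta/2$ whenever $\chi_i(x)>0$. By convexity of $W_2^2$, the mixture $\sum_i\chi_i(x)\nu_i=\sum_{m=1}^Mp_m(x)\delta_{y_m}$ is within $\eta/2$ of $Q_x$. Put $P_m=p_1+\dots+p_m$ and
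\[
G(x,u)=y_1+\sum_{m<M}(y_{m+1}-y_m)\bigl(1\wedge\tau^{-1}(u-P_m(x))_+\bigr).
\]
Outside a set of $u$ of measure at most $M\tau$, this equals $y_m$ on $(P_{m-1}(x),P_m(x)]$. It is bounded independently of $\tau$, so a small $\tau>0$ suffices.
\end{proof}

\begin{lemma}[Small amplitudes]\label{lem:small}
Let $F$ be a continuous vector-valued function on a compact subset of a Euclidean space, and let $\eta>0$. There are affine functions $\ell_1,\dots,\ell_R$ and vectors $c_r$ with $\|F-\sum_rc_r\tanh\ell_r\|\le\eta$ and $\sum_r\ell_r^2\le\eta$ on that set.
\end{lemma}

\begin{proof}
Approximate $F$ within $\eta/2$ by a polynomial of degree at most $p$, with $p$ odd. It is a linear combination of $p$-th powers of affine functions $\ell$. As $\delta\to0$,
\[
\delta^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\tanh(i\delta\ell)\to\tanh^{(p)}(0)\,\ell^p
\]
uniformly, and $\tanh^{(p)}(0)\ne0$ for odd $p$. The number of terms does not depend on $\delta$, and all arguments tend to zero uniformly.
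\end{proof}

\begin{lemma}[Noisy staircase]\label{lem:stair}
Let $\psi$ be $\tanh$ or $\clip(t)=\max\{-1,1\wedge t\}$, let $J\ge1$ and $v<\infty$. There are numbers $t_1,\dots,t_J$ and $\Gamma$ such that all random variables $t,\zeta_1,\dots,\zeta_J$ with $\E\zeta_m^2\le v$ satisfy
\[
\Bigl\|\frac1J\sum_{m=1}^J\tanh\bigl(\Gamma(t-t_m)+\zeta_m\bigr)-\psi(t)\Bigr\|_2\le\frac4J.
\]
\end{lemma}

\begin{proof}
Define $t_m$ by $\psi(t_m)=-1+(2m-1)/J$. The average of the signs of $t-t_m$ is within $1/J$ of $\psi(t)$. Let $2\delta>0$ be smaller than every gap between the $t_m$. At most one index has $|t-t_m|\le\delta$, and it contributes an error of at most $2/J$. For every other index, the tanh differs from the sign by at most $1-\tanh(\Gamma\delta/2)+2\cdot\mathbf 1\{|\zeta_m|>\Gamma\delta/2\}$. By Chebyshev's inequality, this has $L^2$ norm at most $1/J$ for large $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
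A \emph{constant} may depend on $(Q,\eps,C,L)$, but not on the pattern or on $x$. The means we choose may depend on the pattern, but not on $x$. Put $\eta=\eps/20$ and $\eta'=\eta/(d_LC^2)$, and let $n$ be the smallest hidden width.

\emph{Step 1: an ideal last hidden layer.} Give the source $*$ zero means. Its incoming scales $\varsigma$ lie in $S=[1/C,C]\times[0,C]^{d_0}$, and $h_*=\tanh(\sqrt{v(x,\varsigma)}\,Z_*)$ with $v(x,\varsigma)=\varsigma_0^2+\sum_i\varsigma_i^2x_i^2$. Let $\Phi$ be the standard normal distribution function, let $U=\Phi(Z_*)$, and take $G$ from Lemma~\ref{lem:gen}. Since $v$ is bounded above and away from zero, the function
\[
F(x,t,\varsigma)=G\Bigl(x,\Phi\bigl(\operatorname{artanh}(t)/\sqrt{v(x,\varsigma)}\bigr)\Bigr)
\]
extends continuously to $\X\times[-1,1]\times S$. It satisfies $F(x,h_*,\varsigma)=G(x,U)$. Apply Lemma~\ref{lem:small} to $F$ with accuracy $\eta'$, and then fix $\varsigma$. We obtain affine functions $\ell_r$ of the \emph{signal} $s=(x,h_*)\in[-1,1]^{d_0+1}$ with
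\[
\Bigl\|G(x,U)-\sum_{r=1}^Rc_r\tanh\ell_r(s)\Bigr\|\le\eta,\qquad\sum_r\ell_r(s)^2\le\eta'.
\]
The number $R$, the vectors $c_r$ and the linear parts of the $\ell_r$ are constants. So there is a constant $\beta\in(0,1/L]$ with the following property. If random variables $\hat s_i,u_r$ satisfy $\|\hat s_i-s_i\|_2\le L\beta$ and $\|u_r-\tanh\ell_r(\hat s)\|_2\le\beta$ for all $i$ and $r$, then
\begin{equation}\label{eq:robust}
\Bigl\|G(x,U)-\sum_rc_ru_r\Bigr\|_2\le2\eta,\qquad\E\sum_r\ell_r(\hat s)^2\le2\eta'.
\end{equation}

\emph{Step 2: choosing the working units.} Let $\sigma^+$ be obtained from $\sigma$ by raising every zero bias scale to a small positive value. The function $k$ is jointly continuous in the input and the scales, so we can arrange that its counterpart $k^+$ satisfies $k^+\le k+\eta$ on $\X$.

The \emph{reference network} is the centered prior with scales $\sigma^+$ at the input $x^\eps$. It serves only for comparison, and the network we build keeps the scales $\sigma$. Its conditional variances $V_j^+$ satisfy $V_j^+\ge V_j^0$. For the rest of the proof, $\bar V_j$, $q_j$, $\bar k$, $w_{ji}$, $\rho_j$, $r_j$ and $g_j$ belong to the reference network. All $\bar V_j$ are positive.

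Set $\pi_o=\bar V_o/\bar k$ at the output. For hidden units set $\pi_i=\sum_j\pi_jw_{ji}$, going backwards. These numbers do not depend on $x$, and they sum to at most $1$ in each layer. Let $J=\lceil4/\beta\rceil$ and $N=J\max\{d_0+1,R\}$, and suppose $n>N$. In each hidden layer, the \emph{working units} are the $N$ units other than the source with the smallest $\pi_j$. Their total $\pi$-mass is at most $N/(n-1)$. We split them into blocks of size $J$. Every hidden unit that is not assigned means below gets zero incoming means.

\emph{Step 3: carrying the signal.} For $l=1,\dots,L-2$ we choose the means of layer $l$ and a constant $B_l\ge B_{l-1}$ such that
\begin{itemize}
\item[(A)] some linear function $\hat s^{\,l}$ of the activations of layer $l$ has $\|\hat s^{\,l}_i-s_i\|_2\le l\beta$ for all $i$;
\item[(B)] $\E h_j^2\le B_lq_j$ for every unit $j$ of layer $l$.
\end{itemize}
We start from $\hat s^{\,0}=x$ and $B_0=1$. In layer $1$ the source supplies the last coordinate of the signal exactly.

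Property (B) for layer $l-1$ gives $\E V_j\le B_{l-1}\bar V_j$ in layer $l$. A unit with zero means therefore has $\E h_j^2\le1\wedge\E V_j\le B_{l-1}q_j$. Put
\[
A=2\sqrt{B_{l-1}}/\beta,\qquad\theta=\beta/A^2\le1,\qquad B_l=\max\{1/\theta,\;4A^2+B_{l-1}\}.
\]
Assign one block to each coordinate $t=\hat s^{\,l-1}_i$. There are two cases.

Suppose all units of the block have $\bar V_j>\theta$. Use them as the staircase of Lemma~\ref{lem:stair} for $\psi=\clip$, and let $\hat s^{\,l}_i$ be their average. The lemma applies uniformly in $x$, because $V_j$ is at most the sum of the squared incoming scales of $j$. Since $|\clip(t)-s_i|\le|t-s_i|$, (A) holds. Also $h_j^2\le1\le q_j/\theta$, which gives (B).

Otherwise some unit $j$ of the block has $\bar V_j\le\theta$, so that $q_j=\bar V_j$. Put $a=A\bar V_j^{1/2}$, choose the means so that $M_j=at$, and let $\hat s^{\,l}_i=h_j/a$. Since tanh is $1$-Lipschitz and $|\tanh(as_i)/a-s_i|\le a^2/3$,
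\[
\|\hat s^{\,l}_i-s_i\|_2\le\|t-s_i\|_2+\frac{\sqrt{\E V_j}}{a}+\frac{a^2}{3}\le(l-1)\beta+\frac\beta2+\frac\beta3 .
\]
This is (A). As $\|t\|_2\le2$, we also have $\E h_j^2\le a^2\E t^2+\E V_j\le(4A^2+B_{l-1})q_j$, which is (B).

\emph{Step 4: the last hidden layer.} Put $\theta=\min\{\beta^2,\eta'/R\}/B_{L-2}$ and $B=1/\theta\ge B_{L-2}$. Assign one block of layer $L-1$ to each $r$, and let $t=\ell_r(\hat s^{\,L-2})$.

If all units of the block have $\bar V_j>\theta$, let $u_r$ be their staircase for $\psi=\tanh$. These units satisfy $h_j^2\le Bq_j$. Otherwise pick a unit with $\bar V_j\le\theta$, set $M_j=t$ and $u_r=h_j$, and call the unit \emph{exceptional}. It has $\E V_j\le\min\{\beta^2,\eta'/R\}$.

In both cases $\|u_r-\tanh t\|_2\le\beta$. Choose the output means so that $M=(M_o)_o=\sum_rc_ru_r$, and let $\mathcal E$ be the set of exceptional units. By \eqref{eq:robust},
\begin{equation}\label{eq:signal}
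\|M-G(x,U)\|_2\le2\eta,\qquad\sum_{j\in\mathcal E}\E h_j^2\le3\eta'.
\end{equation}
Every hidden unit outside $\mathcal E$, in any layer, satisfies $\E h_j^2\le Bq_j$.

\emph{Step 5: the added noise.} Let $\Delta_j=\E(h_j^2/q_j-r_j)_+$. It vanishes for the inputs and the constant unit, and it is at most $B$ for hidden units outside $\mathcal E$. Since $\sigma\le\sigma^+$,
\[
\E(V_j/\bar V_j-\rho_j)_+\le\sum_iw_{ji}\Delta_i .
\]
Let $j$ be a hidden unit with zero means. It shares $Z_j$ with the reference network, so $h_j^2/q_j-r_j$ almost surely has the sign of $V_j-V_j^+$. Conditioning on the earlier layers gives
\[
\Delta_j=\E\bigl(g_j(V_j/\bar V_j)-g_j(\rho_j)\bigr)_+ .
\]
Fix $\lambda\in(0,1]$. By Lemma~\ref{lem:norm}(a), $g_j$ is at most $1$ on $[0,\lambda]$ and has slope at most $1/\lambda$ on $[\lambda,\infty)$. Hence $(g_j(t')-g_j(t))_+\le\mathbf 1\{t<\lambda\}+(t'-t)_+/\lambda$ for all $t,t'\ge0$. Lemma~\ref{lem:norm}(c) now yields
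\[
\Delta_j\le3^L\eps^{-1/2}\lambda^{1/4}+\lambda^{-1}\sum_iw_{ji}\Delta_i .
\]
Let $D_l$ be the sum of $\pi_j\Delta_j$ over the units of layer $l$ outside $\mathcal E$, with $D_0=0$. We use $\Delta_j\le B$ for the working units and the last display for the others. This gives
\[
D_l\le\frac{BN}{n-1}+3^L\eps^{-1/2}\lambda^{1/4}+\frac{D_{l-1}}\lambda\qquad\text{for }1\le l\le L-1\text{ and all }\lambda\in(0,1].
\]
Let $n\to\infty$ and then $\lambda\to0$. By induction on $l$, each $D_l$ tends to zero as $n\to\infty$, uniformly over patterns and inputs. Choose the constant $n_0>N$ so that $D_{L-1}\le4^{1-L}\eps^2\eta$ for $n\ge n_0$.

Lemma~\ref{lem:norm}(b) gives $\bar k\le4^{L-1}\eps^{-2}k^+(x^\eps)$. In the last hidden layer, $\sum_o\sigma_{oj}^2q_j\le\bar k\pi_j$. We bound the exceptional units by \eqref{eq:signal} and $\sigma_{oj}\le C$, and obtain
\begin{equation}\label{eq:excess}
\sum_o\E(V_o-V_o^+)_+\le\bar kD_{L-1}+3d_LC^2\eta'\le\eta k^+(x^\eps)+3\eta\le\eta k^*+4\eta .
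\end{equation}

\emph{Step 6: conclusion.} Using auxiliary randomness, couple $Y\sim Q_x$ with $G(x,U)$ so that $\|Y-G(x,U)\|_2\le\eta$. Then $\|M-Y\|_2\le3\eta$. The output normals are independent of $M$, $Y$ and all conditional variances. By \eqref{eq:excess},
\[
\E\|f^\mu(x)-Y\|^2=\|M-Y\|_2^2+\sum_o\E V_o\le9\eta^2+(k^*+\eta)+\eta k^*+4\eta,
\]
which implies \eqref{eq:up1}. Next, \eqref{eq:EV} gives
\[
\E\bigl(\sqrt{V_o}-\sqrt{V_o^0}\bigr)^2\le\E|V_o-V_o^0|\le2\E(V_o-V_o^0)_+\le2\E(V_o-V_o^+)_++2\E(V_o^+-V_o^0).
\]
Summing over $o$,
\[
\E\|f^\mu(x)-Y-f^0(x)\|^2\le9\eta^2+2(\eta k^*+4\eta)+2\bigl(k(x^\eps)+\eta-k(x)\bigr),
\]
which implies \eqref{eq:up2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
For a noiseless target, \eqref{eq:dom} at $x=(1,\dots,1)$ gives $\err(\sigma_n,Q)^2\ge k_n^*$. Together with \eqref{eq:up1}, this proves (i), and (ii) for $W_2$.

A $d_{\mathrm{BL}}$-continuous family on $\X$ is tight. Its projection onto a large ball is uniformly close to it in $d_{\mathrm{BL}}$ and is $W_2$-continuous. Since $d_{\mathrm{BL}}\le W_2$, the condition $k_n^*\to0$ remains sufficient.

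Conversely, let $k_n^*\ge c>0$ along a subsequence, and take $x=(1,\dots,1)$. By Lemma~\ref{lem:norm}(b), some output has $\bar V_o\ge c/d_L$. By Lemma~\ref{lem:norm}(c), there is $c'>0$ independent of $n$ with $\Prob(\|f_n^0(x)\|>c')\ge1/4$. By \eqref{eq:dom} the same holds for all means. So the constant target $\delta_0$ is not reached in $d_{\mathrm{BL}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:laws}]
The limit $K$ is continuous. So the right side of \eqref{eq:up2} tends to zero uniformly in $x$ as $n\to\infty$ and then $\eps\to0$. For every target $\nu$ we thus obtain means $\mu_n$ and variables $Y_n\sim\nu_x$ with
\begin{equation}\label{eq:sum}
\sup_x\|f_n^{\mu_n}(x)-Y_n-f_n^0(x)\|_2\to0,
\end{equation}
where the output normals $Z$ are independent of $(Y_n,V_n^0)$.

(i) Necessity follows from Theorem~\ref{thm:floor}. For sufficiency, take $\nu_x=\N(m(x),\Sigma(x)-K(x))$ in \eqref{eq:sum}, and note that $Y_n$ and $f_n^0(x)$ are uncorrelated.

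(ii) Let $x_n\to x$. The characteristic function of output $o$ of $f_n^0(x_n)$ is $\E\exp(-t^2V^0_{n,o}/2)$, and it converges to $\exp(-t^2K_{oo}(x)/2)$. By the continuity theorem for Laplace transforms, $V^0_{n,o}\to K_{oo}(x)$ in probability. These variables are nonnegative and their means converge to the same limit, so the convergence holds in $L^1$. The argument applies along any subsequence, and compactness gives
\begin{equation}\label{eq:conc}
\sup_x\bigl\|\sqrt{V_n^0}\odot Z-K(x)^{1/2}Z\bigr\|_2\to0 .
\end{equation}

Suppose $Q$ is reached, and fix $x$. Theorem~\ref{thm:floor} and \eqref{eq:conc} give vectors $Y_n$ independent of $Z$ such that $Y_n+K(x)^{1/2}Z$ converges in law to $Q_x$. The characteristic functions of $Y_n$ converge to $\hat Q_x(t)\exp(t^\top K(x)t/2)$, which is continuous in $t$. By L\'evy's continuity theorem, this is the characteristic function of a distribution $\nu_x$, and $Q_x=\nu_x*\N(0,K(x))$.

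Conversely, suppose such $\nu_x$ exist. Their characteristic functions are given by the same formula, and their second moments are $\int\|y\|^2\,dQ_x-\operatorname{tr}K(x)$. Both are continuous in $x$, so $\nu$ is a target. Now \eqref{eq:sum} and \eqref{eq:conc} show that $Q$ is reached.
\end{proof}

\subsection{Certificate and repair}
\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Apply Lemma~\ref{lem:norm}(b) with $\eps=1$ to the output units, multiply by $\bar V_o$ and sum. By induction in \eqref{eq:cert}, $\bar V_j>0$ exactly when a path of stochastic parameters reaches $j$ from an input or the constant unit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
The pattern is $C$-regular for some $C$, and the widening changes neither this property nor $k^*$. The criterion follows from Corollary~\ref{cor:worst}(ii) and Proposition~\ref{prop:cert}.

For the repair, merge the inputs and the constant unit into one vertex and the outputs into another. Keep one directed edge of capacity $1$ for each stochastic parameter. A set of parameters meets every stochastic path exactly when its removal disconnects the second vertex from the first. Give each stochastic first-layer bias infinite capacity in turn, and take the smallest of the resulting minimum cuts. The stochastic output-layer parameters always form an admissible cut, and there are at most $d_L(d_{L-1}+1)$ of them.
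\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
(i) Since $np\to\infty$, the pattern is $C$-regular with probability tending to one. Once $np\ge1$, the expected number of stochastic paths is
\[
d_0d_Ln^{L-1}p^L+d_L\sum_{m=1}^Ln^{m-1}p^m\le d_L(d_0+L)\,n^{L-1}p^L\to0 .
\]
So $k^*=0$ with probability tending to one. The claim follows from \eqref{eq:up1}, because $n_0$ does not depend on the pattern.

(ii) Let $A_l$ count the units of hidden layer $l$ that are reached through stochastic parameters, starting with a first-layer bias, and let $A_0=1$. Given the earlier layers, $A_l$ is binomial with mean
\[
n\bigl(1-(1-p)^{A_{l-1}}\bigr)\ge\tfrac n2(1\wedge pA_{l-1}).
\]
By induction and Chebyshev's inequality, $A_l\ge4^{-l}\min\{n,(np)^l\}$ for all $l\le L-1$ with probability tending to one. On this event $pA_{L-1}\ge4^{1-L}\min\{np,n^{L-1}p^L\}\to\infty$, so a stochastic path exists with probability tending to one. Following it in \eqref{eq:cert} gives $\bar k\ge C^{-2L}$. For noiseless targets, \eqref{eq:dom} and Proposition~\ref{prop:cert} then give $\err(\sigma_n,Q)^2\ge k^*\ge4^{1-L}C^{-2L}$.
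\end{proof}

\end{document}
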